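# How Much Observation Lag Can Regret-Matching Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regret-matching procedure of Hart and Mas-Colell, the players are coordinated by a history that all of them observe. We let each player see the others with a lag and evaluate his current action against what he currently sees. The critical lag at period $t$ is $\sqrt t$, up to a factor $\sqrt{\log t}$. If the lags are fixed in advance and are $o(\sqrt t)$, the empirical distributions of actual play converge almost surely to the set of correlated equilibria, in every finite game. In an open set of three-player games, however, a common lag of order $\sqrt{t\log t}$ traps the play in a cycle, with positive probability from a suitable initial profile. Along the cycle all recorded regrets vanish, yet every player earns less than a constant strategy would give him. After a suitable initial history, a logarithmic lag already traps the invariant-vector version of the procedure. If inertia grows like $t^\kappa$, with $0\le\kappa<1$, the critical exponent is $(1+\kappa)/2$.

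## 1. Introduction

Hart and Mas-Colell [1997], henceforth HM, study players who leave their current strategy with probabilities proportional to their regrets. They prove that the empirical distribution of play approaches the set of correlated equilibria. No mediator is present. As HM point out, the correlation comes from the common history.

This makes timing important. A correlated equilibrium is a statement about which actions are taken *together*, and the procedure presumes that every player knows this exactly. Suppose instead that news of the others' actions arrives late and carries no date. A player then pairs his present action with their earlier ones, and different players keep different versions of the history. We ask: How large can the lag be before the theorem of HM fails?

The answer is about $\sqrt t$ periods at time $t$. Lags that are $o(\sqrt t)$ never prevent convergence, however irregular they are, provided that they do not depend on the play. Our main contribution is an example showing that this cannot be improved by more than a factor $\sqrt{\log t}$. It has three players with three strategies each. They fall into a cycle in which, by their own accounts, they have nothing to regret, while the actual play stays far from every correlated equilibrium.

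Three features of the example deserve mention. First, the lag is not adversarial: it is the same for all players and may be any power $t^\alpha$ with $1/2<\alpha<1$. Second, the failure survives small changes in the payoffs and occurs for every admissible value of the inertia parameter. Third, the example reverses a comparison made in HM. Their second procedure, which computes an invariant vector each period, eliminates regret against all opponents, whereas regret-matching does not. Yet a lag of order $\log t$ is enough to trap the second procedure.

Section 2 presents the model and the Main Theorem. Section 3 describes the example and applies it to the invariant-vector procedure. Section 4 determines how much inertia is needed to withstand longer lags. Section 5 discusses the literature. The negative results are proved in Appendix 1 and the positive ones in Appendix 2.

## 2. The Model and Main Result

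Consider a finite game with strategy sets $S^i$ and payoff functions $u^i$, bounded in absolute value by $M$. It is played at $t=1,2,\dots$, and $s_t$ is the profile chosen at $t$.

The *lags* are non-negative integers $d^{il}(t)$, for $l\ne i$, fixed before play begins. In period $t$ player $i$ sees
$$\sigma^i_t:=\big(s^l_{t-d^{il}(t)}\big)_{l\neq i},$$
where $s_\tau:=s_1$ for $\tau<1$. He knows his own action without delay. For $j\ne k$ in $S^i$ he keeps the *record*
$$X^i_t(j,k):=\sum_{\tau\le t:\ s^i_\tau=j}\big[u^i(k,\sigma^i_\tau)-u^i(j,\sigma^i_\tau)\big]. \tag{2.1}$$
His *recorded regrets* are $R^i_t(j,k):=[X^i_t(j,k)]^+/t$.

Fix $\mu>2M\max_i(|S^i|-1)$ and put $\lambda_t:=\mu t$. If $s^i_t=j$, then at $t+1$ player $i$ chooses each $k\neq j$ with probability
$$p^i_{t+1}(k):=\frac{[X^i_t(j,k)]^+}{\lambda_t}, \tag{2.2}$$
and otherwise repeats $j$. The players randomize independently. With zero lags this is the procedure of HM.

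Let $z_t$ be the empirical distribution of the actual profiles $s_1,\dots,s_t$. A distribution $\psi$ is a *correlated equilibrium* (Aumann [1974]) if
$$\sum_{s:\,s^i=j}\psi(s)\big[u^i(k,s^{-i})-u^i(s)\big]\le0\qquad\text{for all }i,j,k. \tag{2.3}$$

We speak of a *regular common lag* if all the $d^{il}(t)$ equal $d(t)=\lfloor f(t)\rfloor$, where, for large $t$, the function $f(t)$ is non-decreasing and $f(t)/t$ decreases to $0$.

**Definition.** A play is *trapped* if

- (T1) all recorded regrets converge to $0$; and
- (T2) every player $i$ has a strategy $k$ with $\displaystyle\liminf_{t\to\infty}\frac1t\sum_{\tau\le t}\big[u^i(k,s_\tau^{-i})-u^i(s_\tau)\big]\ge1$.

Summing (2.3) over $j$ shows that, under (T2), $z_t$ eventually stays at a positive distance from the set of correlated equilibria.

> **Main Theorem.** *Let every player use (2.2).*
>
> *(i) If all lags are $o(\sqrt t)$, then in every finite game $z_t$ converges almost surely to the set of correlated equilibria.*
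>
> *(ii) There are a constant $C$ and a non-empty open set $\mathcal G$ of three-player games, with strategy sets $\{0,1,*\}$, such that the following holds. For every game in $\mathcal G$, every admissible $\mu$, and every regular common lag with $d(t)\ge C\sqrt{\mu t\log t}$ for large $t$, the play that starts at $(0,0,0)$ is trapped with positive probability.*

We add four comments.

(1) For $d(t)=\lfloor t^\alpha\rfloor$, convergence holds in all games if $\alpha<1/2$ and fails in $\mathcal G$ if $1/2<\alpha<1$. We do not settle lags between $\sqrt t$ and $\sqrt{t\log t}$.

(2) The probability of entering the trap may be small, but the trap is stable. For every $\varepsilon>0$ we exhibit a history of positive probability after which the play is trapped with probability at least $1-\varepsilon$.

(3) Property (T2) concerns unconditional regret. The play therefore stays away from the coarse correlated equilibria as well.

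(4) The damage comes from pairing actions of different dates. Suppose that reports are dated and each player matches them with his own action of the same date. Then every regular common lag is harmless; see the Remark at the end of Appendix 2.

## 3. A Cycle Sustained by the Lag

For player $i\in\{1,2,3\}$, let $a<b$ be the other two players. His payoff depends on their strategies only through the *view*, the pair $(s^a,s^b)$ with $*$ read as $1$:

| own strategy | view 00 | view 10 | view 11 | view 01 |
|---|---|---|---|---|
| $0$ | $-6$ | $-40000$ | $\tilde k_i$ | $-\tilde g_i$ |
| $1$ | $0$ | $0$ | $0$ | $0$ |
| $*$ | $-k_i$ | $g_i$ | $6$ | $-200$ |

Here
$$k=(107,108,175),\qquad g=(-215,-215,-282),$$
$$\tilde k=(101,180,181),\qquad \tilde g=(187,187,186).$$
The set $\mathcal G$ is a small neighborhood of this game.

The cycle consists of alternating *sweeps*. In an *up sweep*, players 1, 2, 3, in this order, move from $0$ to $1$. In a *down sweep* they move in the same order from $1$ to $0$, passing briefly through $*$. We call $X^i(0,1)$ the *exit record* of $0$, and $X^i(1,*)$ the exit record of $1$.

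Consider first an idealized version. Time is continuous, the lag $d$ is constant, and a player leaves a strategy at the instant its exit record comes back up to zero. Let an up sweep occur at dates $\theta^1<\theta^2<\theta^3<\theta^1+d$. After moving, player $i$ sees 00 until $\theta^a+d$, then 10 until $\theta^b+d$, and then 11. His exit record changes at the rates $-k_i$, $g_i$ and $6$. The date $\hat\theta^i$ of his next move therefore solves
$$6(\hat\theta^i-\theta^b-d)=k_i(\theta^a+d-\theta^i)-g_i(\theta^b-\theta^a). \tag{3.1}$$
After a down sweep he sees 11, 01, 00, and (3.1) holds with $\tilde k_i,\tilde g_i$.

Write $x=(\theta^2-\theta^1)/d$ and $y=(\theta^3-\theta^2)/d$ for the *gaps*. Equation (3.1) gives the following values of $6(\hat\theta^i-\theta^2)/d$:

| | after an up sweep | after a down sweep |
|---|---|---|
| $i=1$ | $113+107x+221y$ | $107+101x-181y$ |
| $i=2$ | $114+107x+221y$ | $186-367x-181y$ |
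| $i=3$ | $181+107x-175y$ | $187-367x-181y$ |

Hence the next gaps are
$$\begin{aligned}
&\hat x=\tfrac16,\qquad \hat y-\tfrac16=-66\,(y-\tfrac16)&&\text{after an up sweep,}\\
&\hat y=\tfrac16,\qquad \hat x-\tfrac16=-78\,(x-\tfrac16)&&\text{after a down sweep.}
\end{aligned}\tag{3.2}$$
There is thus a cycle with $x=y=1/6$. In it, a down sweep follows an up sweep after time $253d/9$, and the next up sweep comes $142d/9$ later. Moreover, two consecutive sweeps erase any small error in the gaps.

Here, informally, is why the game has this form. A regret-matcher moves only after his exit record has become positive, typically of order $\sqrt t$. When he returns to that strategy, the leftover pushes him out again, and he moves back and forth until it is used up. This creates a new leftover on the other side. If leftovers accumulated, they would eventually exceed the lag and blur the cycle.

In our game the old leftover is used up more than sixteen times as fast as the new one grows. The difference is booked in $X^i(*,0)$, whose growth only shortens the visits to $*$. The price is that each player, taken alone, magnifies his timing errors by the same large factor. The columns 10 and 01 make the players cancel one another's errors, as (3.2) shows.

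The same cycle traps the second procedure of HM (their Section 3). In this *invariant-vector procedure*, player $i$ draws $s^i_{t+1}$ from a probability vector $q$ satisfying
$$\sum_{k\ne j}q(k)R^i_t(k,j)=q(j)\sum_{k\ne j}R^i_t(j,k)\qquad\text{for all }j. \tag{3.3}$$

> **Theorem A.** *There is a constant $C$ such that, for every game in $\mathcal G$, every regular common lag with $d(t)\ge C\log t$ for large $t$, and every $\varepsilon>0$, there is a finite initial history with the following property. If all players use (3.3) after that history, the play is trapped with probability at least $1-\varepsilon$.*

Here the initial history is imposed; we do not claim that (3.3) generates it. Without lags, no finite initial history affects convergence.

## 4. The Case of Growing Inertia

A larger constant $\mu$ does not change the critical exponent. Suppose then that inertia grows with time, so that in (2.2)
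$$\lambda_t:=\mu t^{1+\kappa},\qquad 0\le\kappa<1. \tag{4.1}$$

> **Theorem B.** *Let every player use (2.2) with (4.1).*
>
> *(i) If all lags are $o(\sqrt{\lambda_t})$, then in every finite game $z_t$ converges almost surely to the set of correlated equilibria.*
>
> *(ii) For every game in $\mathcal G$ and every regular common lag with $d(t)\ge C\sqrt{\lambda_t\log t}$ for large $t$, the play that starts at $(0,0,0)$ is trapped with positive probability.*

The Main Theorem is the case $\kappa=0$. To withstand lags of order $t^\alpha$ in all games, where $1/2<\alpha<1$, it is thus sufficient that $\kappa>2\alpha-1$ and necessary that $\kappa\ge2\alpha-1$.

## 5. Discussion

(a) Procedures leading to correlated equilibrium are due to Foster and Vohra [1997], Fudenberg and Levine [1999], and HM. In all of them the actions of a period are correctly paired. The closest robustness result that we know is that of Cahn [2004]: a regret-matcher's regrets vanish against opponents who react little to any single action of his. Results of that kind concern the sequence the player himself records, and in our example the recorded regrets do vanish. We know of no earlier determination of the lag that actual play can tolerate.

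(b) Our proof of convergence follows HM in freezing the transition probabilities over a block of periods (their Steps M3–M7). Their error estimate for a block of length $w$ is $w^2/t$, which confines the method to $w\ll\sqrt t$. Part (ii) of the Main Theorem shows that this scale is a property of the procedure itself.

(c) Learning with delayed but dated feedback is well studied. See Weinberger and Ordentlich [2002] and Joulani, György and Szepesvári [2013], and, for games, Héliou, Mertikopoulos and Zhou [2020] and Bistritz *et al.* [2022]. That is the setting of Comment (4). Undated feedback has been studied for a single bandit learner by Cesa-Bianchi, Gentile and Mansour [2018] and Pike-Burke *et al.* [2018]. They overcome it by holding actions fixed for long stretches, an idea that also underlies Theorem B(i). Our lag model is the usual one for asynchronous algorithms (Bertsekas and Tsitsiklis [1989]).

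(d) Fudenberg and Kreps [1993] showed that fictitious play can miscoordinate forever, and HM (Section 5(h)) give a similar cycle for regret-matching without friction. Those cycles rely on deterministic switching. Ours has to survive the random timing of infinitely many moves. Cancelling errors in finitely many steps, as in (3.2), is the "deadbeat" design of control theory.

(e) Besides the range left in Comment (1), we leave open the critical lag for two-player games, and whether (3.3) tolerates bounded lags.

## Appendix 1. Proof of the Trapping Results

We prove Theorem A and Theorem B(ii) together. The latter contains part (ii) of the Main Theorem.

Let $\xi>0$ be a small absolute constant, and put $C:=10^8/\xi$. Let $\mathcal G$ consist of the games all of whose payoffs differ from those of Section 3 by less than $\xi$. In this Appendix the constants in $O(\cdot)$ are absolute.

Choose $t_0$ so large that, for $t_0\le t\le t'\le t+40d(t)$, the assumed lower bound on $d(t)$ holds and
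$$\xi d(t)\ge10^6,\qquad d(t)\le d(t')\le(1+\xi)d(t),\qquad \lambda_{t'}\le1.01\lambda_t .$$
This is possible because the lag is regular.

Number the sweeps $n=0,1,2,\dots$. Even sweeps are up, with *old* strategy $0$ and *new* strategy $1$. In odd sweeps the roles are reversed. Sweep $n$ has dates $\theta^1_n,\theta^2_n,\theta^3_n$, defined below. Put
$$d_n:=d(\theta_n^1),\qquad B_n:=\xi d_n .$$
Player $i$'s *window* in sweep $n$ is the set of periods $\theta^i_n<t<\theta^i_n+B_n$. His *leftover* $L^i_n$ is the exit record of the old strategy at the end of that window. Put $L^i_{-1}:=0$.

The play is *orderly* as long as each player uses $0$ before his first window, and uses the new strategy of his latest sweep between windows. Inside windows anything is allowed.

The dates are defined inductively. First, $\theta^i_0:=t_0+(i-1)\lfloor d(t_0)/6\rfloor$. Given orderly play through sweep $n$, imagine that everyone keeps the new strategy forever. Let $\theta^i_{n+1}$ be the first date $t\ge\theta^3_n+2d_n$ at which player $i$'s exit record of that strategy would exceed the *level*
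$$[L^i_{n-1}-B_n]^+ .$$

Finally, sweep $n$ is *good* if, for each $i$, we have $L^i_n\le B_n$ and the exit record of the new strategy is non-positive at the end of $i$'s window.

We drop the index $i$ where possible. The proof has six steps.

- **Step N1.** In orderly play the dates are well defined, and the gaps of every sweep are $1/6+O(\xi)$. The ratio $(\theta^i_{n+1}-\theta^i_n)/d_n$ is $253/9+O(\xi)$ for even $n$ and $142/9+O(\xi)$ for odd $n$. At $\theta^i_n$ and throughout his window, player $i$ sees both others at the old strategy.

- **Step N2.** In orderly play, $L_n>0$ for $n\ge0$, and at all times
$$X(0,*)\le0,\qquad X(1,0)\le0,\qquad X(*,1)\le2X(*,0).$$
Each period at $*$ raises $X(*,0)$ by an amount in $[94,176]$. If sweeps $n-1$ and $n$ are good, a player's current exit record is non-positive from the end of his window $n$ through $\theta_{n+1}-1$, and lies in $(0,7]$ at $\theta_{n+1}$.

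- **Step N3.** There is a finite orderly history that ends with two consecutive good sweeps. Under (2.2) it has positive probability from $(0,0,0)$.

- **Step N4.** Suppose that the play extends this history, is orderly through sweep $n$, and has sweeps $n-1$ and $n$ good. Under either procedure, with conditional probability at least $1-24(\theta^1_{n+1})^{-2}$, it is orderly through sweep $n+1$ and that sweep is good. Under (2.2), on the same event, $X(*,0)^2$ grows by $O(B_{n+1}^2)$ during the sweep.

- **Step N5.** If the play is orderly forever, (T2) holds.

- **Step N6.** If the events of Step N4 all occur, (T1) holds almost surely.

Steps N1 and N2 are deterministic. They say that the idealized calculation of Section 3 is accurate whatever happens inside the windows, and that no unwanted move is ever available. Step N3 leads the play into the cycle. Positive levels are needed only there, to wear down the large initial leftovers. Step N4 is the main probabilistic estimate.

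The failure probabilities in Step N4 sum to at most $24/t_0$. Since $t_0$ may be arbitrarily large, the six steps prove both theorems and Comment (2).

**Proof of Step N1.** Assume that the gaps $x_n,y_n$ of sweep $n$ are within $1/100$ of $1/6$, and omit the subscript $n$. In the imagined continuation, and for $\theta^1\le t\le\theta^1+40d$, player $a$ is seen at the old strategy when $t\le\theta^a+d$. He is seen at the new one when $t\ge\theta^a+d+2B$.

Take an up sweep; down sweeps are the same with $\tilde k,\tilde g$. At $\theta^i$, player $i$'s exit record of the new strategy equals $L_{n-1}^i$. For $\theta^3+2d\le t\le\theta^1+40d$ it therefore equals
$$L^i_{n-1}-k_i(\theta^a+d-\theta^i)+g_i(\theta^b-\theta^a)+6(t-\theta^b-d)+O(\xi d). \tag{A.1}$$
The error term covers his own window, the $O(B)$ periods in which his view is undetermined, and the perturbation of the payoffs.

The level differs from $L^i_{n-1}$ by at most $B$. By the second table of Section 3, the solution of (3.1) satisfies
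$$14d\le\hat\theta^i-\theta^2\le29d. \tag{A.2}$$
Hence $\theta^i_{n+1}=\hat\theta^i+O(\xi d)$, and (3.2) holds with additive errors at most $c\xi$, for an absolute constant $c$. Take $c$ so that the initial gaps are also within $c\xi$ of $1/6$.

In (3.2), each sweep resets one gap and magnifies the error in the other. The magnified gap is the one that was reset by the preceding sweep. By induction, all gaps are within $79c\xi$ of $1/6$. For small $\xi$ this is below $1/100$, which closes the induction. The stated durations follow from the same table.

Finally, all three windows of a sweep end before $\theta^1+d/2$. Until then the players see periods that precede $\theta^1$ and follow the previous sweep. So they see the old strategy, and the imagined records agree with the actual ones up to each player's date. ∎

**Proof of Step N2.** At $\theta_n$ the exit record of the old strategy is positive. In the window it can only increase, by Step N1. Thus $L_n>0$.

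A player at $0$ sees only the views 00, 11 and 01, because the windows of a down sweep are seen one after the other. In these views $*$ pays less than $0$. So $X(0,*)$ never increases.

Consider $X(1,0)$ from the start of a player's up window to the end of his next down window. Until $\theta^b+d$ his views are 00 and 10, and the record does not increase. He sees 10 for at least $0.15d$ periods, which lowers it by more than $5900d$. By (A.2), at most $30d$ periods remain, each adding at most $182$, for a total of at most $5460d$. So $X(1,0)$ never becomes positive.

Strategy $*$ is used only in windows, under view 00 or 11. Up to errors of $2\xi$, the increments of $(X(*,0),X(*,1))$ are then $(k_i-6,\,k_i)$ or $(\tilde k_i-6,\,-6)$. This gives both claims about $*$.

Now let sweeps $n-1$ and $n$ be good. Then $L_{n-1}\le B_n$, so the level is zero. The current exit record is non-positive at the end of the window and decreases until $\theta^a+d$. From there to $\theta^3+2d$ it is, up to $O(\xi d)$, piecewise linear with one corner, at $\theta^b+d$. At the first of these three dates it is at most $-60d+O(\xi d)$, because $k_i,\tilde k_i\ge101$ and $\theta^a+d-\theta^i\ge0.6d$. The same bound holds at the other two dates, by (3.1) and (A.2). So the record is negative throughout this interval. The rest follows from the definition of $\theta_{n+1}$, since later increments are below $7$. ∎

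**Proof of Step N3.** Prescribe orderly play with the following behavior in the windows. In an up sweep, the player uses $1$ from $\theta_n+1$ on. In a down sweep, he uses $*$ at $\theta_n+1$ and $0$ from $\theta_n+2$ on.

Each prescribed move has a positive record, and staying always has positive probability. Every finite part of this play thus has positive probability under (2.2). Along it,
$$L_{n+1}\le[L_{n-1}-B_n]^++7 .$$
Since $B_n\ge10^6$, all leftovers are eventually at most $7$. From then on, one period at the new strategy makes its exit record negative. All later sweeps are therefore good, and we stop after two of them. At that point $X(*,0)>0$ for every player. ∎

**Proof of Step N4.** We use a standard exponential inequality.

*Lemma.* Let $N_t$ count the occurrences among the first $t$ events of an adapted sequence, and let $\Lambda_t$ be the sum of their conditional probabilities. For $\ell>0$, with probability at least $1-2e^{-\ell/100}$,
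$$|N_t-\Lambda_t|\le\Lambda_t/100+\ell\qquad\text{for all }t. \tag{A.3}$$

*Proof.* For $\gamma=\pm1/100$ we have $e^\gamma-1\le\gamma+\gamma^2$. Hence $\exp\{\gamma(N_t-\Lambda_t)-\gamma^2\Lambda_t\}$ is a non-negative supermartingale. Apply the maximal inequality. ∎

*Between windows.* By Step N2, all records out of the player's current strategy are non-positive before $\theta_{n+1}$. So under (2.2) he stays. Since $L_n>0$ and $X(*,0)>0$, the other two strategies lead to the current one along positive records. The only solution of (3.3) is then the point mass at the current strategy, so he stays under (3.3) too.

*Inside a window.* The three windows are disjoint, and we treat them in turn. Fix a player and write $\theta=\theta^i_{n+1}$ and $B=B_{n+1}$. Let $E_{\rm old}$ and $E_{\rm new}$ be his two exit records. At $\theta$,
$$0<E_{\rm old}\le7,\qquad 0<E_{\rm new}\le B .$$
A period at the old strategy raises $E_{\rm old}$ by an amount in $[5.9,7]$. A period at the new strategy lowers $E_{\rm new}$ by at least $100$.

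Let $T$ be the first date at which $E_{\rm new}\le0$, or $\theta+\lfloor B/2\rfloor$ if that is earlier. Once $E_{\rm new}\le0$, the player stays at the new strategy, by the argument just given. It therefore suffices to show that $T<\theta+\lfloor B/2\rfloor$ and that $E_{\rm old}\le B$ at $T$.

*Procedure (2.2).* The only possible moves are $0\to1$, $1\to*$, $*\to0$ and $*\to1$. Let $N_{jk}$ count the moves $j\to k$ between $\theta$ and $T$, and let $\Lambda_{jk}$ be the corresponding sum of conditional probabilities. Write $\Lambda_{\rm old}$ and $\Lambda_{\rm new}$ for the sums that belong to the moves out of the old and new strategies.

Let $\lambda$ be the value of $\lambda_t$ at $t=\theta^1_{n+1}$, and put $\ell:=10^{-5}B^2/\lambda$. By the choice of $C$, we have $\ell\ge200\log\theta^1_{n+1}$. So (A.3) holds for all four moves, except with probability $8(\theta^1_{n+1})^{-2}$. Assume that it does.

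First,
$$\Lambda_{\rm new}\le\frac1\lambda\sum_{r\ge1}[B-100r]^+\le\frac{B^2}{200\lambda}.$$
In an up sweep, $N_{01}$ and $N_{*0}$ are both at most $N_{1*}+1$. Hence $\Lambda_{\rm old}$ and $\Lambda_{*0}$ are at most $1.03\Lambda_{\rm new}+4\ell$.

In a down sweep, $N_{*0}\le N_{01}+1$, which gives the same bound on $\Lambda_{*0}$. Also $N_{1*}\le N_{*0}+N_{*1}+1$, and $\Lambda_{*1}\le2\Lambda_{*0}$ by Step N2. Hence
$$\Lambda_{\rm old}\le3.07\Lambda_{*0}+5\ell\le3.2\Lambda_{\rm new}+18\ell .$$
In both cases,
$$\Lambda_{\rm old},\ \Lambda_{*0}\le\frac{B^2}{60\lambda}. \tag{A.4}$$

Let $r_{\rm old},r_*,r_{\rm new}$ be the numbers of periods in $[\theta,T)$ spent at the three strategies. The growth of the records gives
$$\Lambda_{\rm old}\ge\frac{2.9\,(r_{\rm old}-1)^2}{\lambda},\qquad \Lambda_{*0}\ge\frac{46\,r_*^2}{\lambda}.$$
By (A.4), $r_{\rm old}\le B/13+1$ and $r_*\le B/50$. Clearly $r_{\rm new}\le B/100$. Thus $T-\theta<\lfloor B/2\rfloor$ and $E_{\rm old}\le7r_{\rm old}<B$, as required.

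By (A.4) again, the values of $X(*,0)$ in the periods spent at $*$ sum to at most $B^2$. Its increments are bounded, so its square grows by $O(B^2)$.

*Procedure (3.3).* Before $T$, the equations at $0$ and at $*$ read
$$q(0)X(0,1)=q(*)X(*,0),\qquad q(1)X(1,*)=q(*)\big(X(*,0)+[X(*,1)]^+\big).$$
Step N2 and $E_{\rm new}\le B$ therefore give
$$q({\rm old})\,E_{\rm old}\le3B\,q({\rm new}),\qquad q(*)\,X(*,0)\le B\,q({\rm new}). \tag{A.5}$$

Apply the Lemma with $\ell:=10^{-5}B\ge200\log\theta^1_{n+1}$ to three counts over $(\theta,T]$:

- the plays of the new strategy;
- the plays of the old strategy chosen while $E_{\rm old}\ge B/2$;
- the plays of $*$ chosen while $X(*,0)\ge B$.

The exceptional probability is at most $6(\theta^1_{n+1})^{-2}$. The first count is at most $B/100+1$, so $\sum q({\rm new})\le0.0102B$. By (A.5), the second count is at most $0.062B$ and the third at most $0.011B$. Hence
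$$E_{\rm old}\le B/2+7+7(0.062B)<B .$$
It follows that the old strategy is played at most $B/5$ times. Strategy $*$ is chosen at most $B/94+1$ times while $X(*,0)<B$. Adding up gives $T-\theta<\lfloor B/2\rfloor$.

A union bound over the three players completes the step. ∎

**Proof of Step N5.** Consider the periods from $\theta^1_n$ to $\theta^1_{n+2}$, with $n$ even and $d=d_n$. By Step N1, up to errors $O(\xi d)$, they number $395d/9$ and are divided as follows:

- $139d/9$ at the profile $(0,0,0)$;
- $250d/9$ at $(1,1,1)$;
- $d/6$ at each of $(1,0,0)$, $(1,1,0)$, $(0,1,1)$ and $(0,0,1)$.

In the unperturbed game, the gain $u^i(1,s^{-i})-u^i(s)$ equals $6$ at $(0,0,0)$. Among the six profiles it is negative only if $i$ plays $0$ and both others play $1$, and there it is at least $-181$. The average gain over these periods is thus at least
$$\frac{6\cdot139/9-181/6}{395/9}-O(\xi)>1.4$$
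for small $\xi$. An unfinished round at time $t$ has length $O(d(t))=o(t)$. So (T2) holds with $k=1$. ∎

**Proof of Step N6.** For large $t$ the exit records are at most $\xi d(t)=o(t)$. By Step N2, it remains to show that $X_t(*,0)=o(t)$.

Under (2.2), Step N4 bounds $X_t(*,0)^2$ by a constant plus $O(\sum B_n^2)$, the sum being over the sweeps begun by time $t$. This is $O(t\,d(t))=o(t^2)$.

Under (3.3), fix $\delta>0$. In a period $t$ that begins with $X(*,0)\ge\delta t$, (A.5) shows that $*$ has conditional probability $O(d(t)/\delta t)$, which tends to $0$. By the strong law for bounded martingale differences, such plays of $*$ have limiting frequency zero. Hence $X_t(*,0)\le\delta t+o(t)$ almost surely. Let $\delta\to0$. ∎

## Appendix 2. Proof of the Convergence Results

We prove Theorem B(i), which contains part (i) of the Main Theorem. Fix $0<\eta<1$. The constants in $O(\cdot)$ may now depend on the game, $\mu$ and $\kappa$, but not on $\eta$. The norm $\|\cdot\|$ is the $\ell_1$-norm for vectors, and the largest $\ell_1$-norm of a row for matrices.

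Let $P^i_t$ be the stochastic matrix with off-diagonal entries $R^i_t(j,k)/\mu$. Player $i$'s transition matrix is
$$\Pi^i_t=(1-t^{-\kappa})I+t^{-\kappa}P^i_t .$$
The diagonal entries of both matrices are bounded below by a constant $\beta>0$.

Given the history $h_t$, consider the block of the next $v:=\lceil\eta\,t^{(1+\kappa)/2}\rceil$ periods. Let $q^i_w$ be row $s^i_t$ of $(\Pi^i_t)^w$, and let $q_w$ be the product of these distributions over the players. Let $z^i_t$ be the empirical distribution of the profiles $(s^i_\tau,\sigma^i_\tau)$, $\tau\le t$, recorded by $i$.

- **Step P1.** For each $m$ there is $K=K(m,\beta,\eta)$ such that every $m\times m$ stochastic matrix $P$ with diagonal entries at least $\beta$ satisfies $\|P^{w+r}-P^w\|\le\eta$ whenever $r\ge1$ and $w\ge Kr$.

- **Step P2.** For large $t$ and $\eta v\le w\le v$, the conditional distributions of $s_{t+w}$ and of $(s^i_{t+w},\sigma^i_{t+w})$, given $h_t$, are both within $O(\eta)$ of $q_w$.

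- **Step P3.** For large $t$, $\ \mathbf E\big[R^i_t\cdot(X^i_{t+v}-X^i_t)\mid h_t\big]=O(\eta v)$.

- **Step P4.** Almost surely, $R^i_t\to0$ and $z^i_t-z_t\to0$.

The left-hand side of (2.3) at $\psi=z^i_t$ is $X^i_t(j,k)/t$. So Step P4 shows that every limit point of $z_t$ is a correlated equilibrium, which proves the theorem.

The idea is that within a block the players are nearly independent Markov chains. By Step P1, the distribution of such a chain hardly changes when its date is shifted by a small fraction of the elapsed time. This holds however slowly the chain mixes.

**Proof of Step P1.** Put $h=m!$. For any stochastic matrix $Q$, the recurrent classes of $Q^h$ are aperiodic, so its powers converge. The functions $Q\mapsto\|Q^{h(n+1)}-Q^{hn}\|$ are thus continuous and decrease to $0$ on a compact set. By Dini's theorem, there is $n_1$ for which this norm is at most $\eta/2$ for all $Q$.

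The same argument applies to the compact set of matrices with diagonal at least $\beta$, whose own powers converge. It gives $n_2$ with $\|P^{w+1}-P^w\|\le\eta/(2h)$ for all $w\ge n_2$.

Let $K=\max(n_1,n_2)$, and write $r=hr'+r''$ with $0\le r''<h$. If $w\ge Kr$, the first bound, with $Q=P^{r'}$, gives $\|P^{w+hr'}-P^w\|\le\eta/2$. The remaining $r''$ steps add at most $\eta/2$. ∎

Below, $K$ denotes the largest of these constants over the players.

**Proof of Step P2.** Within the block, the transition matrices differ from those of period $t$ by $O(v/t^{1+\kappa})$. We can therefore couple the play with independent chains that start at $s_t$ and use the matrices $\Pi^l_t$ throughout. The probability that the two processes differ anywhere in the block is $O(v^2/t^{1+\kappa})=O(\eta^2)$.

Let $D$ be the largest lag in the block. For large $t$ we have $(K+1)D\le\eta v$. So every date $t+w-d^{il}(t+w)$ lies at least $KD$ periods after $t$. By Step P1, the distribution of chain $l$ at that date is within $\eta$ of $q^l_w$. The chains are independent, and the claim follows. ∎

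**Proof of Step P3.** Suppose that the recorded profile has distribution $q_w$. The expected scalar product of $R^i_t$ with the increment of $X^i$ is then
$$\sum_{j\neq k}q^i_w(j)R^i_t(j,k)\big[u^i(k,q_w^{-i})-u^i(j,q_w^{-i})\big]=\mu\sum_k\big[q^i_w(P^i_t-I)\big](k)\,u^i(k,q^{-i}_w).$$
Now $(\Pi^i_t)^w=\mathbf E[(P^i_t)^J]$, where $J$ is binomial with parameters $w$ and $t^{-\kappa}$. By Step P1,
$$\|q^i_w(P^i_t-I)\|\le\eta+2\,\mathbf P[J<K].$$
For $w\ge\eta v$ the mean of $J$ is at least $\eta^2t^{(1-\kappa)/2}$, so the last probability tends to $0$ uniformly in $w$. By Step P2, each such period contributes $O(\eta)$. The first $\eta v$ periods together contribute $O(\eta v)$. ∎

**Proof of Step P4.** Divide time into consecutive blocks, with starting dates $t_n$ and lengths $v_n$. Since $v_n/t_n=O(t_n^{-(1-\kappa)/2})$, the series $\sum_n(v_n/t_n)^2$ converges, by comparison with $\sum_t t^{-1-(1-\kappa)/2}$.

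Put $Y_n:=R^i_{t_n}\cdot(X^i_{t_{n+1}}-X^i_{t_n})$. For a fixed profile $s$, let $Z_n$ be the number of times that $i$ records $s$ in block $n$, minus the number of times that it is played there. Both variables are $O(v_n)$. By Steps P2 and P3, their conditional expectations $\bar Y_n,\bar Z_n$ given $h_{t_n}$ are $O(\eta v_n)$ for large $n$.

The martingales $\sum(Y_n-\bar Y_n)/t_n$ and $\sum(Z_n-\bar Z_n)/t_n$ are bounded in $L^2$, so they converge almost surely. Kronecker's lemma gives
$$\sum_{n<N}t_nY_n=O(\eta t_N^2)+o(t_N^2),\qquad\sum_{n<N}Z_n=O(\eta t_N)+o(t_N).$$
The second estimate yields $\limsup_N\|z^i_{t_N}-z_{t_N}\|=O(\eta)$.

For the regrets, let $|\cdot|$ be the Euclidean norm. The inequality $|[x+y]^+|^2\le|[x]^+|^2+2[x]^+\cdot y+|y|^2$ gives
$$t_{n+1}^2|R^i_{t_{n+1}}|^2\le t_n^2|R^i_{t_n}|^2+2t_nY_n+O(v_n^2).$$
Summing, and using $\sum_{n<N}v_n^2=o(t_N^2)$, we obtain $\limsup_N|R^i_{t_N}|^2=O(\eta)$.

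Since $v_n/t_n\to0$, both bounds extend to all dates. Let $\eta\to0$ along a sequence. ∎

**Remark.** Consider the dated reports of Comment (4), with a regular common lag. The record at $t$ is then the true cumulative regret at $t-d(t)$. It still changes by $O(v)$ over a block, so Step P2 holds for the actual profiles. Recorded and true average regrets differ by $O(d(t)/t)=o(1)$. Hence Step P3 holds for the true regrets, and the proof of Step P4 shows that they vanish.
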